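\documentclass[12pt]{article}
\usepackage{amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\reals}{\mathbf{R}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\| #1 \right\|_2}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A sign argument for exact recovery by archetype pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archetype pursuit looks for the extreme points of a data cloud by maximizing and minimizing random linear functions. Damle and Sun bounded the number of functions needed to find all of them. We prove their theorem, with the same constants, in one paragraph about the signs of finitely many normal variables. The gain is modest: the original proof is already short, and we remove its convex geometry but keep its union bound. We also shorten the proof of their lemma bounding the condition number in the theorem, and we sharpen that bound.
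\end{abstract}

\section{Introduction}
\label{sec:introduction}

Archetypal analysis \cite{cutler} and non-negative matrix factorization (NMF) \cite{lee} summarize the rows of a matrix $X\in\reals^{n\times p}$ as mixtures of a few representative points. Both look for an approximation
\[
X\approx WH,
\]
where the rows of $H\in\reals^{k\times p}$ are the representatives and $W\in\reals^{n\times k}$ holds the non-negative mixing weights.

\subsection{Separability and exact recovery}

The factorization is \emph{separable} \cite{donoho} when the representatives are themselves data points. If the weights in each mixture sum to one, the smallest exact choice is the set of extreme points of the convex hull of the data. Damle and Sun \cite{damle} search for these points with random linear functions, a method they call \emph{archetype pursuit}. Their main result \cite[Theorem 2.3]{damle} says how many functions suffice.

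We reprove that result at full strength as Theorem \ref{thm:recovery}. Our proof needs fewer notions than the original and accounts for ties. It is, however, a streamlining of the same coupon-collector argument. We have not found an essentially different proof that is simpler, and we do not claim one.

\subsection{Related work on random linear functions}

The following analyses are closest to ours.
\begin{enumerate}
\item Damle and Sun \cite{damle} use the optimality conditions for linear optimization over a polytope to express the event that a point is missed in terms of its normal cone. They finish with independence and a union bound. We take these last two steps from them.
\item Ding et al.\ \cite{ding2013,ding2015} find novel words in topic models by random projections. In \cite{ding2015}, the solid angle of a point is defined as the probability that it has the largest projection.
\item Graham and Oberman \cite[Corollary 5.1]{graham} use the fact that the normal cones cover the sphere with null overlaps. They bound the failure probability after $m$ maximizations by $\omega^{-1}(1-\omega)^m$, where $\omega$ is the smallest solid angle.
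\item Kapralov, Potluru and Woodruff \cite{kapralov} transfer the guarantee of \cite{damle} to a faster random matrix, using the original theorem as a black box.
\end{enumerate}
The first of these is the simplest earlier proof of the full statement that we know. The algorithm descends from Boardman's pixel purity index \cite{boardman}. The idea of measuring the angle at a vertex by comparing the heights of vertices in a generic direction is classical; see Banchoff \cite{banchoff}.

\section{Archetype pursuit}
\label{sec:pursuit}

Let $P$ be the convex hull of the rows of $X$, and let $h_1,\dots,h_k$ be its extreme points. Rows may be repeated, and $P$ need not be full-dimensional. We assume $k\ge2$, since otherwise all the rows coincide.

\subsection{The proto-algorithm}

Algorithm \ref{alg:proto} is the proto-algorithm of \cite{damle}. It \emph{finds} $h_i$ if $h_i$ is among the points returned.

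\begin{algorithm}
\caption{Proto-algorithm of Damle and Sun}
\label{alg:proto}
\begin{algorithmic}[1]
\Require $X\in\reals^{n\times p}$ and an integer $m\ge1$
\State Draw independent vectors $g_1,\dots,g_m\sim\cN(0,I_p)$.
\State For each $j$, record a row $x$ that maximizes $g_j^Tx$ and a row that minimizes it, breaking ties by any fixed rule.
\State Return the recorded rows.
\end{algorithmic}
\end{algorithm}

\subsubsection{Solid angles and signs}

The \emph{solid angle} $\omega_i$ of the normal cone at $h_i$ is the probability that $g\sim\cN(0,I_p)$ satisfies $g^T(y-h_i)\le0$ for all $y\in P$. A linear inequality holds on $P$ exactly when it holds at the data points, so
\begin{equation}
\omega_i=\Pr\bigl(g^T(x-h_i)\le0\text{ for every row }x\ne h_i\bigr).
\label{eq:omega}
\end{equation}
Set
\[
q=\max_i\,(1-2\omega_i),\qquad \kappa=\frac1{\log(1/q)},
\]
with $\kappa=0$ when $q=0$. The hypothesis of the theorem is then another way of writing $q^m<\delta/k$.

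\begin{theorem}[Damle and Sun]
\label{thm:recovery}
Let $0<\delta<1$ and $m>\kappa\log(k/\delta)$. With probability at least $1-\delta$, Algorithm \ref{alg:proto} finds every one of $h_1,\dots,h_k$.
\end{theorem}

\begin{proof}
Fix $i$ and one draw $g$. The numbers $g^T(x-h_i)$, for rows $x\ne h_i$, are normal with positive variance, so almost surely none is zero. Hence they are all negative with probability $\omega_i$, by \eqref{eq:omega}, and all positive with probability $\omega_i$, by the symmetry $g\mapsto-g$. These events are disjoint, and each forces the algorithm to record $h_i$. Thus $m$ independent draws miss $h_i$ with probability at most
\[
(1-2\omega_i)^m\le q^m<\delta/k.
\]
Summing over $i$ proves the theorem.
\end{proof}

\begin{remark}
The proof in \cite{damle} identifies the directions that find $h_i$ with $N\cup-N$, where $N$ is the closed normal cone, and assigns this set probability $2\omega_i$. Both steps are correct up to null sets, which are left implicit. On the boundary of $N$, a tie may be broken in favor of another row. Also, $N$ and $-N$ share a non-trivial subspace whenever $P$ is not full-dimensional. With strict signs, disjointness and recovery hold for every outcome. No optimality condition or decomposition of the sphere is needed.
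\end{remark}

The proof uses only two properties of the normal distribution, so it also gives the following statement.

\begin{corollary}
Theorem \ref{thm:recovery} holds for independent draws from any distribution that is invariant under $g\mapsto-g$ and gives probability zero to every hyperplane through the origin, with $\omega_i$ defined by \eqref{eq:omega} for that distribution.
\end{corollary}

The estimate for a single draw is equivalent to the theorem. Indeed, let $q_i$ be the probability that one draw misses $h_i$. The theorem, taken over all $\delta$, says that the algorithm fails with probability at most $kq^m$. Hence $q_i^m\le kq^m$ for every $m$. Taking $m$-th roots and letting $m\to\infty$ gives back $q_i\le q$.

\subsection{From simplicial constants to solid angles}

To apply Theorem \ref{thm:recovery} one needs an upper bound on $\kappa$, and hence a lower bound on the solid angles. Damle and Sun obtain one from the \emph{simplicial constant} $\alpha_i>0$, the distance from $h_i$ to $\conv\{h_j\mid j\ne i\}$. Their proof passes through tangent cones, polar cones, planar slices and an estimate of Ball \cite{ball} for spherical caps. One application of the Cauchy--Schwarz inequality and one change of variables give a stronger bound. The proof is in the supplementary material.

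Let $B_i$ be the convex hull of the extreme points joined to $h_i$ by an edge of $P$.

\begin{lemma}
\label{lem:angle}
If $P$ has dimension $d\ge2$ and $R\ge\diam(B_i)$, then
\[
2\omega_i\ge\left(\frac2\pi\arctan\frac{\alpha_i}{R}\right)^{d-1}.
\]
\end{lemma}

\begin{remark}
Lemma \ref{lem:angle} implies \cite[Lemma 2.5]{damle}. For $P\subset\reals^p$ and $r=2(2\omega_i)^{1/(p-1)}$, that lemma reads
\[
\alpha_i\le R\,\frac{r\sqrt{1-r^2/4}}{1-r^2/2}=R\tan\left(2\arcsin\frac r2\right),
\]
which is meaningful for $r<\sqrt2$. Its constant $R$ bounds the diameter of a set containing $B_i$. Since $d\le p$, Lemma \ref{lem:angle} gives $\arctan(\alpha_i/R)\le\pi r/4$, and $\pi r/4<r\le2\arcsin(r/2)<\pi/2$.
\end{remark}

Since $\log(1/q)\ge1-q$, we have $\kappa\le1/(2\min_i\omega_i)$. Theorem \ref{thm:recovery} and Lemma \ref{lem:angle} therefore give a guarantee in terms of distances alone.

\begin{corollary}
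Suppose $P$ has dimension $d\ge2$, and that $\alpha_i\ge\alpha>0$ and $\diam(B_i)\le R$ for all $i$. Algorithm \ref{alg:proto} finds every extreme point with probability at least $1-\delta$ once
\[
m>\left(\frac{\pi}{2\arctan(\alpha/R)}\right)^{d-1}\log\frac k\delta.
\]
\end{corollary}

\section{Regular simplex example}
\label{sec:example}

We check that the union bound loses almost nothing on a symmetric example. Take $X=I_k$ with $k\ge3$. Each draw records the positions of the largest and smallest of $k$ independent standard normal variables, and these positions form a uniformly random pair. Thus $\omega_i=1/k$, and a draw misses a given point with probability exactly $q=1-2/k$. It misses two given points with probability
\[
\frac{(k-2)(k-3)}{k(k-1)}\le q^2.
\]
Write $\mu=kq^m$. The first two Bonferroni inequalities give
\[
\mu-\frac{\mu^2}{2}\le\Pr(\text{some extreme point is missed})\le\mu.
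\]
As $m\to\infty$, the failure probability is asymptotic to $kq^m$. So the factor $k$ in Theorem \ref{thm:recovery} cannot be replaced by any smaller number.

\section{Conclusion and discussion}
\label{sec:conclusion}

Exact recovery by archetype pursuit rests on two facts:
\begin{enumerate}
\item \emph{signs:} with probability $2\omega_i$, one draw puts all the other data points strictly on the same side of $h_i$;
\item \emph{repetition:} independent draws make the chance of missing $h_i$ decay geometrically.
\end{enumerate}
The second is used exactly as in \cite{damle}, and our simplification of the main proof is confined to the first. Convex geometry is needed only afterwards, to estimate $\kappa$ from the shape of the data.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

We use one standard fact about polytopes: $P\subset h_i+\cone(B_i-h_i)$, that is, the cone spanned by the edges at a vertex contains the polytope \cite[Lemma 3.6]{ziegler}. The idea of fitting a circular cone inside the normal cone, with its axis given by a nearest point, comes from \cite{damle} and also appears in \cite[Theorem 3.4]{graham}. The final rescaling is the familiar volume comparison for balls in a sphere.

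\begin{proof}[Proof of Lemma \ref{lem:angle}]
Translate so that $h_i=0$. The event in \eqref{eq:omega} depends only on the projection of $g$ onto the span of $P$, which is standard normal in that span. So we may assume $p=d$.

Let $z$ be the point of $B_i$ nearest to $0$. Then $\norm z\ge\alpha_i$, and $z^T(x-z)\ge0$ for $x\in B_i$ by convexity. With $u=z/\norm z$, this gives $u^Tx\ge\alpha_i$ on $B_i$.

Write $g=-tu+w$ with $w\perp u$, and let $\theta=\arctan(\alpha_i/R)$. If the angle between $g$ and $-u$ is at most $\theta$, then $t\ge0$ and $R\norm w\le t\alpha_i$. In that case
\[
g^Tx=-t\,u^Tx+w^T(x-z)\le-t\alpha_i+R\norm w\le0
\]
for all $x\in B_i$, and so $g^Tx\le0$ on $P\subset\cone(B_i)$.

The angle between $g$ and $-u$ has density proportional to $\sin^{d-2}s$ on $[0,\pi]$. Put $\lambda=2\theta/\pi\in(0,1)$. By concavity, $\sin(\lambda s)\ge\lambda\sin s$ on $[0,\pi/2]$. Therefore
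\[
2\omega_i\ge\frac{\int_0^\theta\sin^{d-2}s\,ds}{\int_0^{\pi/2}\sin^{d-2}s\,ds}
=\frac{\lambda\int_0^{\pi/2}\sin^{d-2}(\lambda s)\,ds}{\int_0^{\pi/2}\sin^{d-2}s\,ds}
\ge\lambda^{d-1}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ball}
K.~Ball.
An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, MSRI Publications 31, pages 1--58, 1997.

\bibitem{banchoff}
T.~Banchoff.
Critical points and curvature for embedded polyhedra.
\emph{Journal of Differential Geometry}, 1:245--256, 1967.

\bibitem{boardman}
J.~W. Boardman.
Geometric mixture analysis of imaging spectrometry data.
In \emph{Proceedings of IGARSS}, 1994.

\bibitem{cutler}
A.~Cutler and L.~Breiman.
Archetypal analysis.
\emph{Technometrics}, 36:338--347, 1994.

\bibitem{damle}
A.~Damle and Y.~Sun.
A geometric approach to archetypal analysis and non-negative matrix factorization.
arXiv:1405.4275, 2014. Numbering follows the version of November 2015.

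\bibitem{ding2015}
W.~Ding, P.~Ishwar, and V.~Saligrama.
Necessary and sufficient conditions and a provably efficient algorithm for separable topic discovery.
arXiv:1508.05565, 2015.

\bibitem{ding2013}
W.~Ding, M.~H. Rohban, P.~Ishwar, and V.~Saligrama.
Topic discovery through data dependent and random projections.
arXiv:1303.3664, 2013.

\bibitem{donoho}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition into parts?
In \emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem{graham}
R.~Graham and A.~M. Oberman.
Approximate convex hulls: sketching the convex hull using curvature.
arXiv:1703.01350, 2017.

\bibitem{kapralov}
M.~Kapralov, V.~K. Potluru, and D.~P. Woodruff.
How to fake multiply by a Gaussian matrix.
arXiv:1606.05732, 2016.

\bibitem{lee}
D.~D. Lee and H.~S. Seung.
Learning the parts of objects by non-negative matrix factorization.
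\emph{Nature}, 401:788--791, 1999.

\bibitem{ziegler}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Springer, 1995.

\end{thebibliography}

\end{document}
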